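\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathcal L}
\newcommand{\Ms}{M_*}
\newcommand{\step}[1]{\smallskip\noindent$\bullet$ \textbf{Step-#1:}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ind}{ind}

\title[Randomly timed round robin scheduling]{From asymptotic controllability to static feedback under randomly timed round robin scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider smooth control-affine systems whose inputs are served one at a time in round robin order. Waiting inputs are set to zero, each sweep contains one idle slot, and slots end at random instants. We assume that the dimension $d$ is at least three, that the Lie algebra rank condition holds off the equilibrium, and that the vector fields are all collinear only on a set of zero $(d-1)$-dimensional measure. We prove that asymptotic controllability is then necessary and sufficient for the existence of a static feedback, smooth off the equilibrium but possibly unbounded near it, under which the equilibrium is stable in probability and attracts each initial state almost surely. Here the switching intensity lies between two state-dependent bounds. With a state-independent clock of increasing frequency, convergence holds on a prescribed compact set with probability arbitrarily close to one; neither restriction can be removed in general. No continuous stabilizing feedback need exist when all inputs are active. For driftless bracket generating systems a constant intensity suffices, without the idle slot, whereas periodic round robin fails whenever the input fields are independent and fewer than $d$.
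\end{abstract}

\maketitle

\section{Introduction}

On a connected smooth manifold $M$ of dimension $d$, consider the system with $m$ scalar inputs
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,u_i(t),
\end{equation}
where the vector fields are smooth and $f$ vanishes at a point $o\in M$. When the inputs share a channel or a power source, it may be possible to serve only one of them at a time. Maheshwari, Srikant and Chatterjee \cite{MSC19} analyzed the round robin protocol in which the waiting inputs are zero. They start from a nominal feedback that makes $o$ hyperbolic and asymptotically stable, and amplify it by $m$. They obtain stability under fast switching, and convergence from compact subsets of the nominal basin when the frequency grows without bound. Their article closes by asking what happens if the schedule is randomized.

That approach requires a nominal feedback, and many controllable systems have none. Brockett's condition \cite{Bro83} excludes continuous static stabilization of nonholonomic vehicles and underactuated spacecraft, and the topology of $M$ often excludes it globally \cite{BB00}. We therefore ask which systems can be stabilized by a static feedback \emph{once the scheduler is in the loop}. We study the following scheme:
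\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item the controller is a map $x\mapsto(u_1(x),\dots,u_m(x))$, with no memory and no access to time;
\item the scheduler cycles through the inputs $1,\dots,m$ and one idle slot; the input being served takes the value $u_i(x)$ and the others are zero;
\item each slot ends at a random instant, whose intensity is known only to lie between two bounds that are common to all slots.
\end{enumerate}
The scheduler can thus interrupt the feedback, but it can neither reverse it nor add a signal to it.

Suppose that $d\ge3$ and that two rank conditions, stated in \S\ref{ssec:premise}, hold. Our main result says that this scheme stabilizes $o$ globally and almost surely, for a suitable feedback smooth on $M\setminus\{o\}$ and suitable state-dependent intensity bounds, \emph{if and only if} \eqref{eq:sys} is asymptotically controllable. Within this class of systems, then, random interruptions remove every obstruction to static stabilization other than the lack of open-loop controls. A second result treats clocks that ignore the state and speed up with time, as in \cite{MSC19}; it is semiglobal and holds with probability arbitrarily close to one. A third, on driftless systems, shows that periodic timing cannot replace random timing.

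Averaging cannot give such results, because the averaged system is itself a static closed loop. Two difficulties take its place. First, a static feedback fixes at each point the direction in which each input pushes. We show that these directions can be fixed once and for all without losing asymptotic controllability (Proposition \ref{prop:signs}). Second, the drift keeps acting while the state waits for the right slot. We compensate for it with one Lyapunov function per slot (Proposition \ref{prop:lyap}).

Other ways around the obstructions to continuous static feedback are well known. Each uses a resource that is absent here:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item discontinuous feedback, with sampling or patches \cite{CLSS97,AB99};
\item a logic variable that is updated according to the state \cite{Pri05,MST11};
\item a designed dependence on time, for driftless systems \cite{Cor92} and for a large class of locally controllable systems \cite{Cor95};
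\item white noise injected into the inputs, for particular classes of systems or under a stochastic control Lyapunov function hypothesis \cite{NTWY11,HNYT16}.
\end{itemize}

Closest to our setting, besides \cite{MSC19}, is the work of Chatterjee and Liberzon \cite{CL11}, who stabilize randomly switched systems when suitable multiple control Lyapunov functions are given. Our task is to construct such functions from open-loop controllability. The sparse feedbacks of \cite{CPRT17} require a dissipative drift, and the switching rules of \cite{BM10} require an asymptotically stable convex combination of the modes. We assume neither.

The results are stated in \S\ref{sec:main} and illustrated in \S\ref{sec:ex}, and \S\ref{sec:conc} lists some open questions. Appendix \ref{app:A} collects known tools, and Appendix \ref{app:B} contains the proofs.

\subsection*{Notations}
We put $\Ms:=M\setminus\{o\}$ and $r^+:=\max\{r,0\}$. The derivative of a function $\psi$ along a vector field $X$ is $L_X\psi$. A subset of $M$ is \emph{thin} if its $(d-1)$-dimensional Hausdorff measure is zero in every chart. For $d\ge3$, finite unions of smooth curves are thin. A \emph{trajectory} of \eqref{eq:sys} corresponds to a bounded measurable control on a compact time interval; no a priori bound on the control is imposed.

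\section{Main Results}\label{sec:main}

\subsection{Stability definitions}

A \emph{feedback} is a smooth map $u:\Ms\to\R^m$. We label the idle slot by $0$, set $g_0:=0$ and $u_0:=0$, and count the \emph{modes} $q\in\{0,\dots,m\}$ modulo $m+1$. The scheduled system is
\begin{equation}\label{eq:cl}
\dot x(t)=f(x(t))+g_{\sigma(t)}(x(t))\,u_{\sigma(t)}(x(t)),\qquad \sigma(t)=\sigma(0)+N(t),
\end{equation}
with deterministic $x(0)\in\Ms$ and $\sigma(0)$. The \emph{clock} $N$ is a counting process with a predictable intensity $\nu(t)$, which means that $N(t)-\int_0^t\nu(s)\,ds$ is a local martingale \cite{Bre81}. Examples are Poisson processes, and the clocks with $\nu(t)=\lambda(x(t))$ for a continuous function $\lambda$ \cite{Dav84}. Any amplification factor is absorbed in $u$.

The process is defined up to the time $\zeta\le\infty$ by which $x$ has left every compact subset of $\Ms$. We say that $x$ \emph{converges to $o$} if $x(t)\to o$ as $t\uparrow\zeta$. If this happens with $\zeta<\infty$, the inputs are turned off and the state remains at $o$.

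\begin{definition}\leavevmode
\begin{enumerate}[label=(D-\alph*),leftmargin=*]
\item The system \eqref{eq:sys} is \emph{asymptotically controllable} if
\begin{enumerate}[label=(AC\arabic*),ref=(AC\arabic*),leftmargin=*]
\item\label{AC1} from every point of $M$, every neighborhood of $o$ can be reached by a trajectory, and
\item\label{AC2} for every neighborhood $U$ of $o$ there is a neighborhood $U'$ from each point of which this can be done without leaving $U$.
\end{enumerate}
\item A feedback \emph{stabilizes $o$ almost surely} for a class of clocks if
\begin{enumerate}[label=(S\arabic*),ref=(S\arabic*),leftmargin=*]
\item\label{S1} for every neighborhood $U$ of $o$ and every $\delta>0$ there is a neighborhood $U'$ such that, for all $x(0)\in U'\setminus\{o\}$, all $\sigma(0)$ and all clocks in the class, $x$ stays in $U$ with probability at least $1-\delta$, and
\item\label{S2} for all $x(0)\in\Ms$, all $\sigma(0)$ and all clocks in the class, $x$ converges to $o$ with probability one.
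\end{enumerate}
\end{enumerate}
\end{definition}

\begin{remark}
No initial state is excluded in \ref{S2}. The exceptional null event may depend on the initial state, so this notion is weaker than the uniform almost sure stability of \cite{CL11}.
\end{remark}

\subsection{Premise}\label{ssec:premise}

We impose the following conditions on \eqref{eq:sys}:
\begin{enumerate}[label=(P-\roman*),leftmargin=*]
\item\label{P1} $d\ge3$;
\item\label{P2} the Lie algebra generated by $f,g_1,\dots,g_m$ spans the tangent space at every point of $\Ms$;
\item\label{P3} the set $\Sigma:=\{x\in\Ms : \dim\operatorname{span}\{f(x),g_1(x),\dots,g_m(x)\}\le1\}$ is thin.
\end{enumerate}
Condition \ref{P2} is the usual accessibility condition. Condition \ref{P3} holds whenever two of the input fields are everywhere independent. It also admits single-input systems, since a generic pair of vector fields is collinear only along curves. We assume nothing about the linearization at $o$, and no nominal feedback is given.

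\subsection{Main results}

\subsubsection{Global stabilization under state-dependent intensity bounds}

The following theorem is proved in Appendix \ref{ssec:pf1}.

\begin{theorem}\label{thm:1}
Under \ref{P1}--\ref{P3}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The system \eqref{eq:sys} is asymptotically controllable.
\item There is a continuous $\lambda:\Ms\to(0,\infty)$ with the following property. For every continuous $\Lambda\ge\lambda$ on $\Ms$, some feedback stabilizes $o$ almost surely for the class of all clocks satisfying
\[
\lambda(x(t))\le\nu(t)\le\Lambda(x(t)).
\]
\end{enumerate}
\end{theorem}

The feedback and the function $\lambda$ may be unbounded near $o$ and at infinity. In particular, switches may accumulate if $o$ is reached in finite time.

\begin{remark}\label{rem:jitter}
The scheduler does not implement a switching logic. The bounds are the same in every mode, their ratio may be as large as we please, and between them the intensity may be chosen by a nonanticipating adversary.

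The timing may also be almost deterministic. Fix $s\in(0,1)$, and let $h=s$ on $[0,1]$ and $h=1/s$ on $(1,\infty)$. Measure the age $a$ of the current slot by the integral of $\lambda(x)/s$, and end the slot with intensity $h(a)\lambda(x)/s$. This clock is admissible for $\Lambda=\lambda/s^2$. In these units the slot lengths are independent and identically distributed, and they tend to $1$ in mean square as $s\to0$. The feedback depends on $s$.
\end{remark}

\subsubsection{Semiglobal stabilization under increasing switching frequencies}

The next theorem, proved in Appendix \ref{ssec:pf2}, concerns schedulers that have no access to the state.

\begin{theorem}\label{thm:2}
Assume \ref{P1}--\ref{P3} and asymptotic controllability. Let $Q\subset M$ be compact, let $U$ be a neighborhood of $o$, and let $\delta\in(0,1)$. There are a neighborhood $U'$ of $o$ and a continuous nondecreasing function $\underline\ell:[0,\infty)\to(0,\infty)$ with the following property. For every continuous $\overline\ell\ge\underline\ell$ there is a feedback such that, for every clock satisfying
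\[
\underline\ell(t)\le\nu(t)\le\overline\ell(t)
\]
and every initial mode,
\begin{itemize}[label=$\circ$,leftmargin=*]
\item if $x(0)\in Q\setminus\{o\}$, then $x$ converges to $o$ with probability at least $1-\delta$;
\item if $x(0)\in U'\setminus\{o\}$, then $x$ stays in $U$ and converges to $o$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{remark}
As in \cite{MSC19}, the frequency profile depends on the set of initial states and on the tolerance $U$. That article retains a given feedback and obtains sure convergence. Here the feedback is designed and the conclusion is probabilistic, but smooth stabilizability and hyperbolicity are replaced by open-loop controllability. The example in \S\ref{ssec:escape} shows that in general one can take neither $\delta=0$ nor $Q=M$.
\end{remark}

\subsubsection{Random versus periodic timing}

Without drift, the two kinds of timing can be compared at a fixed frequency. The proof is in Appendix \ref{ssec:pf3}.

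\begin{theorem}\label{thm:3}
Let $f=0$, and let the scheduler cycle through $1,\dots,m$ with no idle slot.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Assume \ref{P1} and \ref{P3}, and that $g_1,\dots,g_m$ are bracket generating on $M$. For all constants $0<\lambda\le\Lambda$, some bounded feedback with $u(x)\to0$ as $x\to o$ stabilizes $o$ almost surely for the class of clocks with $\lambda\le\nu(t)\le\Lambda$.
\item Assume that $g_1(o),\dots,g_m(o)$ are linearly independent and that $m<d$. If the slots have fixed lengths $\tau_1,\dots,\tau_m>0$, then no feedback makes $o$ locally uniformly asymptotically stable.
\end{enumerate}
\end{theorem}

Both parts apply to the Brockett integrator and to the kinematic unicycle.

\section{Examples}\label{sec:ex}

\subsection{Attitude control with two torques}
On $M=SO(3)\times\R^3$, with $o=(I,0)$, consider
\[
\dot R=R\widehat\omega,\qquad J\dot\omega=J\omega\times\omega+e_1u_1+e_2u_2,
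\]
where $\widehat\omega v=\omega\times v$, $J=\operatorname{diag}(J_1,J_2,J_3)$ and $J_1\ne J_2$. No continuous static feedback stabilizes $o$ locally \cite{BI91}, and even with a third torque none does so globally \cite{BB00}.

Here $\Sigma$ is empty. The bracket $[g_1,[g_2,f]]$ is a nonzero constant multiple of $\partial/\partial\omega_3$, and the brackets of $f$ with the three fields $\partial/\partial\omega_i$ supply the attitude directions, so \ref{P2} holds. Since $J_3\dot\omega_3=(J_1-J_2)\omega_1\omega_2$, the body can be brought to rest. Rest-to-rest rotations about the first two axes then restore the attitude. Near $o$ all these maneuvers can be kept small. The system is therefore asymptotically controllable, and Theorems \ref{thm:1} and \ref{thm:2} apply.

\subsection{A single input with random interruptions}
For $m=1$ the scheduler merely turns the feedback on and off. Consider the following system on $\R^3$, of a type introduced by Coron \cite{Cor90}:
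\[
\dot x_1+\mathrm i\dot x_2=\mathrm iz^3,\qquad \dot x_3=u,\qquad z:=x_1-x_3+\mathrm ix_2 .
\]
Under a continuous static feedback, the index of an isolated equilibrium at the origin is a multiple of $3$. The origin therefore cannot be asymptotically stable.

The set $\Sigma$ lies in the line $z=0$. Three brackets of $f$ with $\partial/\partial x_3$ give a nonzero multiple of $\partial/\partial x_2$, and three with $\partial/\partial x_2$ give one of $\partial/\partial x_1$. Hence \ref{P2} holds and, the drift being a homogeneous cubic, the system is controllable \cite{JK85}. By compactness, the unit sphere can be steered into the ball of radius $1/2$ within a bounded set. Rescaling and repeating gives \ref{AC2}. Thus Theorem \ref{thm:1} provides a feedback, smooth off the origin, that stabilizes this system when it is interrupted at random.

\subsection{Limits of a state-independent clock}\label{ssec:escape}
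The system $\dot x_i=x_i^2+u_i$, $i=1,2,3$, satisfies all hypotheses of Theorem \ref{thm:2}. Start at $(r,r,r)$ with $r>0$, and suppose that $\nu(t)\le\overline\ell(t)$. With probability at least $\exp(-\int_0^{1/r}\overline\ell\,)$ no switch occurs before time $1/r$, and an unattended coordinate forces finite escape, whatever the feedback. This probability is positive and tends to $1$ as $r\to\infty$. For the same reason, $\lambda$ in Theorem \ref{thm:1} cannot always be bounded.

\section{Concluding remarks and future research directions}\label{sec:conc}

Under \ref{P1}--\ref{P3}, randomly timed round robin with an idle slot and state-dependent intensity bounds makes static stabilization equivalent to asymptotic controllability. The proof uses compactness and general position, and it gives no numerical bound on the frequency or the gains.

We do not know whether the idle slot can be removed when there is a drift, or whether serving the inputs in random order with a fixed slot length is equally powerful. It would also be useful to identify the systems with drift for which a constant intensity suffices near $o$.

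\appendix

\section{Essential Ingredients}\label{app:A}

\subsection{Paths and general position}

An \emph{arc} is an integral curve, over a compact time interval, of one of the fields $f,\pm g_1,\dots,\pm g_m$. Arcs of $-g_i$ are called \emph{negative}. A \emph{path} is a finite, possibly empty, concatenation of arcs. It is \emph{positive} if it has no negative arc, and its \emph{word} is its list of fields and durations. A word that can be followed from $x$ can be followed from all nearby points, and the path depends continuously on the starting point.

Every trajectory of \eqref{eq:sys} can be approximated by a path that starts at the same point, stays in a prescribed neighborhood of the trajectory, and ends arbitrarily near its endpoint. To see this, approximate the control by a piecewise constant one and apply the Lie--Trotter formula.

\begin{theorem}[Krener \cite{Kre74}]\label{thm:krener}
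Assume \ref{P2}, let $O\subset\Ms$ be open, and let $x\in O$. The set of endpoints of positive paths in $O$ that start at $x$ has nonempty interior. So does the set of starting points of positive paths in $O$ that end at $x$.
\end{theorem}

\begin{lemma}\label{lem:gp}
Fix a word and a thin set $Z$. The starting points whose path meets $Z$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
Following the word backwards shows that these points lie in finitely many smooth images of subsets of $Z\times I$, where $I$ is a compact interval. The set $Z\times I$ has zero $d$-dimensional Hausdorff measure.
\end{proof}

\subsection{A supermartingale estimate}

Let $V_0,\dots,V_m:\Ms\to(0,\infty)$ each be, locally, a minimum of finitely many $C^1$ functions. Define
\[
\gen_\nu V(x,q):=\dot V_q(x)+\nu\bigl(V_{q+1}(x)-V_q(x)\bigr),
\]
where $\dot V_q$ is the right derivative of $V_q$ along $f+u_qg_q$. This derivative is the least of the derivatives of those $C^1$ functions that attain the minimum at $x$. The next lemma is the standard stochastic Lyapunov argument \cite{Kus67}.

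\begin{lemma}\label{lem:mart}
Suppose that the intensity is bounded while $(t,x(t))$ ranges over any compact subset of $[0,\infty)\times\Ms$. Let $\theta\le\zeta$ be a stopping time, let $\eta\ge0$, and let $w\ge0$ be continuous on $\Ms$. Assume that
\[
\gen_{\nu(t)}V(x(t),\sigma(t))\le-w(x(t))+\eta e^{-t}\qquad\text{for }t<\theta .
\]
Then $Z(t):=V_{\sigma(t)}(x(t))+\eta e^{-t}$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\mathsf E\int_0^\theta w(x(t))\,dt\le Z(0)$.
\item Let $S$ be a stopping time and $\beta>0$. On $\{S<\theta\}$, the conditional probability, given the past at $S$, that $Z(t)\ge\beta$ for some $t\in[S,\theta]$ with $t<\zeta$ is at most $Z(S)/\beta$.
\item Almost surely, $Z(t)$ has a finite limit as $t\uparrow\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_j\uparrow\zeta$ be the exit times from a compact exhaustion of $\Ms$. Between switches $Z$ is absolutely continuous, and at a switch out of mode $q$ it jumps by $V_{q+1}-V_q$. Compensating the jumps shows that $Z+\int_0^\cdot w$, stopped at $\theta\wedge\zeta_j$, is a nonnegative supermartingale, and hence so is the stopped process $Z$. Apply optional stopping, the maximal inequality and the upcrossing inequality, and let $j\to\infty$.
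\end{proof}

\subsection{The fixed point index}

The index $\ind(\Phi,0)$ of an isolated fixed point of a continuous map in $\R^d$ is the degree of $x-\Phi(x)$ on a small sphere around $0$.

\begin{theorem}[\cite{ZK71,Ste72}]\label{thm:modp}
If $p$ is prime, $\Phi(0)=0$, and $0$ is an isolated fixed point of $\Phi^p$, then $\ind(\Phi^p,0)\equiv\ind(\Phi,0)\pmod p$.
\end{theorem}

\section{Proofs of the Main Results}\label{app:B}

In \S\S\ref{ssec:signs}--\ref{ssec:lyap} we assume \ref{P1}--\ref{P3} and asymptotic controllability. The construction has three stages:
\begin{enumerate}[label=(M-\roman*),leftmargin=*]
\item we decide where each input may be positive and where it may be negative;
\item we build a nonsmooth control Lyapunov function that respects these signs;
\item we perturb it into one function per mode, and read off the feedback.
\end{enumerate}

\subsection{Fixing the signs of the inputs}\label{ssec:signs}

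Choose compact neighborhoods $K_n$ of $o$, for $n\in\Z$, that satisfy $K_n\subset\inte K_{n+1}$, form a neighborhood basis at $o$, and exhaust $M$. We require that from each point of $K_n$ every neighborhood of $o$ can be reached by a trajectory in $\inte K_{n+1}$.

Such sets exist. Starting from any $K_0$, property \ref{AC2} gives $K_{-1},K_{-2},\dots$. For $n\ge0$, each point of $K_n$ has, by \ref{AC1}, a compact neighborhood that a single control steers into $\inte K_{-1}$. Finitely many of these neighborhoods cover $K_n$. We take $K_{n+1}$ so large that its interior contains the resulting trajectories and the $n$th member of a fixed compact exhaustion of $M$.

Define
\[
S_n:=K_n\setminus\inte K_{n-1},\qquad
\Omega_n:=(\inte K_{n+1})\setminus K_{n-2},\qquad
T_n:=(\inte K_{n-1})\setminus K_{n-2}.
\]
The compact sets $S_n$ cover $\Ms$. The open sets $\Omega_n$ are relatively compact in $\Ms$ and form a locally finite family there. Also $T_n\subset S_{n-1}$ and $T_n\cap S_n=\varnothing$. Stop a trajectory from $S_n$ just before it first meets $K_{n-2}$, and approximate it by a path. This shows that
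\begin{equation}\label{eq:descent}
\text{every point of $S_n$ is joined to $T_n$ by a path in $\Omega_n$.}
\end{equation}

The following proposition is the only place where \ref{P1}--\ref{P3} are used. General position of trajectories in high dimension is also exploited, for time-varying feedback, in \cite{Cor95}.

\begin{proposition}\label{prop:signs}
There are open sets $M_i^\pm\subset\Ms$, with $M_i^+\cap M_i^-=\varnothing$ for $i=1,\dots,m$, such that \eqref{eq:descent} holds for every $n$ with paths whose arcs of $g_i$ lie in $M_i^+$ and whose arcs of $-g_i$ lie in $M_i^-$.
\end{proposition}

\begin{proof}
We confine all negative arcs to a locally finite system of paths, and show that each point can enter this system by a positive path.

\step{I} \emph{Entry sets.}
Let $x\in S_n$, and choose a word that realizes \eqref{eq:descent} at $x$. It leads within $\Omega_n$ to $T_n$ from every point of some open neighborhood $G\subset\Omega_n$ of $x$.

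By Theorem \ref{thm:krener}, positive paths in $G$ join $x$ to all points of a nonempty open set $G_1\subset G$. Pick $z\in G_1$. Positive paths in $G$ join all points of a nonempty open set $G_2\subset G_1$ to $z$, and join $z$ to all points of a nonempty open set $Y\subset G$. A positive word that takes $x$ into $G_2$ within $G$ does the same for an open neighborhood $O\subset G$ of $x$. Hence every point of $O$ is joined to every point of $Y$ by a positive path in $\Omega_n$.

Cover each $S_n$ by finitely many such sets $O$. Enumerate all the resulting pairs as $(O_k,Y_k)$, $k=1,2,\dots$. Each pair has a level $n$, and a word that leads from $Y_k$ to $T_n$ within $\Omega_n$.

\step{II} \emph{The system of paths.}
We construct pairwise disjoint paths $\Gamma_k$ in $\Omega_n$, from points $y_k\in Y_k$ to $T_n$, such that
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item the negative arcs of $\Gamma_k$ avoid $\Sigma$ and $y_k$, and its arcs of $-g_i$ and $-g_j$ are disjoint for $i\ne j$;
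\item no arc of $g_i$ in $\Gamma_k$ meets an arc of $-g_i$ in $\Gamma_k$.
\end{enumerate}

Suppose that $\Gamma_1,\dots,\Gamma_{k-1}$ are given. Start at any point of $Y_k$ and follow the associated word, but insert a positive path before each negative arc. Keep the insertion so short that the rest of the word still leads to $T_n$ within $\Omega_n$. By Theorem \ref{thm:krener}, its endpoint can be chosen freely in a nonempty open set. By \ref{P1}, \ref{P3} and Lemma \ref{lem:gp}, we can choose it so that the next negative arc avoids $\Sigma$, the starting point, and all earlier negative arcs.

Now freeze the modified word. Since $\Sigma$ is closed in $\Ms$, the properties just obtained persist when the starting point moves slightly. By Lemma \ref{lem:gp} we can move it to a point $y_k\in Y_k$ whose path avoids $\Gamma_1,\dots,\Gamma_{k-1}$.

Among all paths with the same endpoints that consist of subarcs of this path, with their original orientations, let $\Gamma_k$ be one with the fewest arcs. It satisfies (1) and has no constant arc. Two nonconsecutive arcs cannot meet, since we could otherwise delete the arcs between them. An arc of $g_i$ and an arc of $-g_i$ cannot be consecutive, since we could replace the two by a subarc of the longer one. This proves (2).

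Let $C_i$ be the union of the arcs of $-g_i$ in all the $\Gamma_k$, and let $C:=\bigcup_iC_i$. The sets $C_i$ are locally finite unions of arcs, so they are closed in $\Ms$. They are pairwise disjoint, and they avoid $\Sigma$ and every $y_k$.

\step{III} \emph{Entering the system.}
Choose a compact neighborhood $H_k\subset Y_k\setminus C$ of $y_k$. By Theorem \ref{thm:krener} there is a nonempty open set $B_k\subset H_k$ whose points are joined to $y_k$ by positive paths in $H_k$. We claim that each $x\in O_k$ is joined to $B_k$ by a positive path in $\Omega_n$ whose arcs of $g_i$ avoid $C_i$, for every $i$.

Suppose first that $x\in C_i$. Then $g_i(x)\ne0$ and $x\notin\Sigma$, so some field $X$ among $f$ and the $g_j$ with $j\ne i$ is independent of $g_i$ at $x$. Near $x$, the set $C$ consists of finitely many arcs of $-g_i$ through $x$. A short arc of $X$ therefore stays in $O_k$, avoids $C_j$ for all $j\ne i$, and ends outside $C$. We may thus assume that $x\notin C$.

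Positive paths in $O_k\setminus C$ join $x$ to all points of a nonempty open set $G'\subset O_k$. By Step-I, some positive word takes a point of $G'$ into $B_k$ within $\Omega_n$. It does the same for nearby points of $G'$, and by Lemma \ref{lem:gp} one of the resulting paths avoids $C$. This proves the claim.

\step{IV} \emph{Separation.}
The word found for $x$ in Step-III has the claimed properties on a compact neighborhood of $x$. Cover each $S_n$ by finitely many such neighborhoods, using the sets $O_k$ of level $n$. Let $P_i$ be the union of the arcs of $g_i$ traced by these words from these neighborhoods, of all the sets $H_k$, and of the arcs of $g_i$ in all the $\Gamma_k$. It is a locally finite union of compact sets, and it is disjoint from $C_i$.

Choose disjoint open sets $M_i^+\supset P_i$ and $M_i^-\supset C_i$. From a point of $S_n$ we now go to some $B_k$, then to $y_k$ within $H_k$, and then along $\Gamma_k$. This path has the required properties.
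\end{proof}

\subsection{A control Lyapunov function that respects the signs}\label{ssec:pieces}

We next form a minimum of smooth functions attached to tubes around paths. The idea comes from patchy feedbacks \cite{AB99,AB07} and semiconcave control Lyapunov functions \cite{Rif00}.

\begin{proposition}\label{prop:pieces}
There are a locally finite cover of $\Ms$ by relatively compact open sets $U_a$, smooth functions $\psi_a$ on $\Ms$, and fields $X_a\in\{f,\pm g_1,\dots,\pm g_m\}$ such that, with $W:=\min_a\psi_a$ and $W(o):=0$:
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=*]
\item\label{W1} $W$ is continuous on $M$, positive on $\Ms$, and has compact sublevel sets;
\item\label{W2} $L_{X_a}\psi_a<0$ on $\overline U_a$, and $U_a\subset M_i^\pm$ if $X_a=\pm g_i$;
\item\label{W3} for some continuous $\mu$ on $\Ms$ with $0<\mu\le W$, every $\psi_a$ is at least $W+\mu$ outside $U_a$;
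\item\label{W4} $\max\{|L_f\psi_a(x)| : U_a\ni x\}\to0$ as $x\to o$.
\end{enumerate}
\end{proposition}

\begin{proof}
\step{I} \emph{One arc.}
Fix $n$ and put $h:=4^{n+2}$. Consider an injective arc of a field $X$ in $\Omega_n$, of duration $\tau>0$, that runs from $p$ to $p'$ and respects the signs. Let $G$ be a neighborhood of $p'$, and let $4^n<\alpha'<\alpha<2\cdot4^n$.

For small $\rho>0$, the arc has a flow box with coordinates $-\rho\le t\le\tau$, $|y|\le\rho$, in which $X=\partial/\partial t$ and $p=(0,0)$. We may assume that the box lies in $\Omega_n$, that it lies in $M_i^\pm$ if $X=\pm g_i$, and that its front face $t=\tau$ lies in $G$. Let $U$ be its interior, and put
\[
\psi(t,y):=\varphi(t)+h|y|^2/\rho^2 ,
\]
where $\varphi$ is smooth, $\varphi'<0$, $h<\varphi(-\rho)<2h$, $\varphi(0)<\alpha$ and $\varphi(\tau)>\alpha'$. Then $L_X\psi<0$ and $\alpha'<\psi<4^{n+3}$ on $\overline U$, and $\psi(p)<\alpha$. Each point of $\partial U$ either satisfies $\psi>h$ or lies in $G$.

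\step{II} \emph{All arcs.}
For $x\in S_n$, take a path given by Proposition \ref{prop:signs}. Delete its constant arcs and subdivide the others into injective arcs, with vertices $x=p_0,\dots,p_r\in T_n$. Choose $2\cdot4^n>\alpha_0>\dots>\alpha_r>4^n$. Apply Step-I to the $j$th arc with $(\alpha,\alpha')=(\alpha_{j-1},\alpha_j)$, for $j=r,\dots,1$. For $j=r$ take $G=T_n$. For $j<r$ let $G$ be the open set on which the function of the next arc is below $\alpha_j$.

The function of the first arc is below $2\cdot4^n$ near $x$. Finitely many such neighborhoods cover $S_n$, and we retain the triples $(U_a,\psi_a,X_a)$ of the corresponding paths. We say that these triples have level $n$. Having done this for all $n$, put $W(x):=\min\{\psi_a(x):U_a\ni x\}$. Only levels at least $n-1$ meet $S_n$, so
\[
4^{n-1}<W<2\cdot4^n\quad\text{on }S_n .
\]
In particular $W<h$ on $\Omega_n$ and $W<4^n$ on $T_n$. By the choice of the sets $G$, it follows that $\psi_a>W$ on $\partial U_a$. Near any $x\in\Ms$, therefore, $W$ is the minimum of those $\psi_a$ for which $x\in U_a$. This gives \ref{W1}, and \ref{W2} holds by construction.

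\step{III} \emph{Rescaling and extension.}
Replace all $\psi_a$, and hence $W$, by their compositions with a smooth increasing diffeomorphism $\Theta$ of $(0,\infty)$. The finitely many functions of level $n$ take values in $[4^n,4^{n+3}]$. For each $n\le0$, take $\Theta'$ so small on this interval that the new functions of level $n$ satisfy $|L_f\psi_a|\le2^n$ on $U_a$. This gives \ref{W4} and preserves \ref{W1}, \ref{W2} and the inequality on $\partial U_a$.

Each $\psi_a$ is smooth on a neighborhood $U_a'\subset\Omega_n$ of $\overline U_a$, which we shrink so that $\psi_a>W$ on $U_a'\setminus U_a$. Fix a smooth $\widetilde W\ge W+1$. Extend $\psi_a$ to $\Ms$ as $\chi_a\psi_a+(1-\chi_a)\widetilde W$, where the cutoff $\chi_a$ equals $1$ near $\overline U_a$ and has compact support in $U_a'$. Then $\psi_a>W$ on the closed set $\Ms\setminus U_a$, and $\psi_a\ge W+1$ outside $U_a'$. The family $(U_a')$ is locally finite, so \ref{W3} follows.
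\end{proof}

\subsection{One Lyapunov function per mode}\label{ssec:lyap}

\begin{proposition}\label{prop:lyap}
There are positive continuous functions $w,c,\lambda$ on $\Ms$, with $c(x)\to0$ as $x\to o$, that have the following property. For every continuous $\Lambda:\Ms\to(0,\infty)$ there are a feedback and functions $V_0,\dots,V_m$, each locally a minimum of finitely many $C^1$ functions, such that $W\le V_q\le2W$ and
\begin{equation}\label{eq:key}
\gen_\nu V(x,q)\le-w(x)+c(x)\Bigl(1-\frac{\nu}{\lambda(x)}\Bigr)^+
\end{equation}
for all $x\in\Ms$, all modes $q$, and all $\nu\in[0,\Lambda(x)]$.
\end{proposition}

It is important for Theorem \ref{thm:2} that $w$, $c$ and $\lambda$ do not depend on $\Lambda$.

\begin{proof}
Call $a$ a \emph{control piece} if $X_a=\pm g_i$, and then put $i(a):=i$. Call it a \emph{drift piece} if $X_a=f$, and then put $i(a):=0$. Let $n_a(q)\in\{0,\dots,m\}$ be the number of switches that lead from mode $q$ to mode $i(a)$.

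We shall charge each piece a small fee for every slot that it still has to wait. Each switch towards the slot $i(a)$ refunds one fee, and frequent refunds outweigh the drift. For drift pieces the fee must vary with $x$, because no gain is available to pay for it.

\step{I} \emph{Choices that do not depend on $\Lambda$.}
For a drift piece $b$, let $\gamma_b:=\min_{\overline U_b}|L_f\psi_b|>0$. Let $J_b$ be the finite set of control pieces $a$ with $U_a\cap U_b\ne\varnothing$. For $a\in J_b$ define the $C^1$ functions
\[
\pi_{ab}:=\bigl(\min\{0,\,L_f\psi_a+\gamma_b/4\}\bigr)^2,\qquad r_{ab}:=\psi_a-\psi_b+\pi_{ab}.
\]
At a zero of $\pi_{ab}$ in $\overline U_b$, the differential of $\pi_{ab}$ vanishes and $L_fr_{ab}\ge3\gamma_b/4$. By compactness there is $p_b>0$ such that
\begin{equation}\label{eq:r}
L_fr_{ab}\ge\gamma_b/2\quad\text{on }\overline U_b\cap\{\pi_{ab}\le p_b\},\qquad a\in J_b .
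\end{equation}

Put $\mu_a:=\min_{\overline U_a}\mu$. Choose a number $\eps_a>0$ for every piece so that
\begin{equation}\label{eq:eps}
\begin{aligned}
m\eps_a&<\mu_a &&\text{for control pieces $a$},\\
(m+1)|J_b|\,\eps_b&<\mu_b &&\text{for drift pieces $b$},\\
(m+1)\eps_b+m\eps_a&<\min\{\mu_b,\,p_b/2\} &&\text{for drift pieces $b$ and $a\in J_b$}.
\end{aligned}
\end{equation}
This is possible because each number occurs in finitely many conditions.

By local finiteness there is a continuous $w$ with $0<w\le W$, and with $w\le\gamma_b/4$ on $U_b$ for every drift piece $b$. There are then continuous functions $c$ and $\lambda$ such that
\begin{equation}\label{eq:clam}
c>|L_f\psi_a|+w\ \text{ on }U_a,\qquad
\lambda\eps_{a'}>|L_f\psi_a|+w\ \text{ on }U_a\cap U_{a'}
\end{equation}
for all pieces $a,a'$. By \ref{W4} we may take $c(x)\to0$ as $x\to o$. On $U_a\cap U_{a'}$ we obtain
\begin{equation}\label{eq:refund}
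L_f\psi_a-\nu\eps_{a'}<-w+c\,(1-\nu/\lambda)^+\qquad\text{for all }\nu\ge0 .
\end{equation}
Indeed, \eqref{eq:clam} gives this at $\nu=0$ and for $\nu\ge\lambda$, and both sides are affine in between.

\step{II} \emph{The functions $V_q$.}
Let $\Lambda$ be given. For a drift piece $b$ and a constant $\kappa_b>0$, put
\[
E_b:=\sum_{a\in J_b}e_{ab},\qquad e_{ab}:=\eps_b\exp\bigl(\kappa_b\,((m+1)\eps_b-r_{ab})\bigr).
\]
We claim that, if $\kappa_b$ is large enough, then
\begin{equation}\label{eq:E}
k\,L_fE_b+m\Lambda E_b\le\gamma_b/2\qquad(1\le k\le m+1)
\end{equation}
at every point of $U_b$ where $\psi_b\le\psi_a+m\eps_a$ for all $a\in J_b$.

The term $a$ contributes $e_{ab}\,(m\Lambda-k\kappa_bL_fr_{ab})$ to the left side. If $\pi_{ab}\le p_b$, this is nonpositive by \eqref{eq:r}, provided that $\kappa_b\gamma_b\ge2m\max_{\overline U_b}\Lambda$. If $\pi_{ab}>p_b$, then $r_{ab}>p_b-m\eps_a$, so $e_{ab}\le\eps_be^{-\kappa_bp_b/2}$ by \eqref{eq:eps}. The contribution is then $O(\kappa_be^{-\kappa_bp_b/2})$ as $\kappa_b\to\infty$, uniformly over these points. This proves the claim, and we fix such a $\kappa_b$.

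Define
\[
V_q^a:=\begin{cases}\psi_a+n_a(q)\,\eps_a&\text{for a control piece},\\ \psi_a+(n_a(q)+1)\,E_a&\text{for a drift piece},\end{cases}
\qquad V_q:=\min_aV_q^a .
\]
We check that
\begin{equation}\label{eq:sandwich}
W\le V_q<W+\mu\le2W .
\end{equation}
Only the middle inequality needs proof. Given $x$, take a piece $b$ with $\psi_b(x)=W(x)$; then $x\in U_b$ by \ref{W3}. If $b$ is a control piece, then $V_q\le W+m\eps_b$ at $x$. If $b$ is a drift piece and $r_{ab}(x)\ge(m+1)\eps_b$ for all $a\in J_b$, then $V_q\le W+(m+1)|J_b|\eps_b$. In the remaining case some $a\in J_b$ satisfies $\psi_a<W+(m+1)\eps_b$, and so $V_q<W+(m+1)\eps_b+m\eps_a$. In each case \eqref{eq:eps} gives \eqref{eq:sandwich}.

Call $a$ \emph{active} at $(x,q)$ if $V_q^a(x)=V_q(x)$. By \ref{W3} and \eqref{eq:sandwich}, this forces $x\in U_a$. Hence $V_q$ is locally a minimum of finitely many $C^1$ functions.

Put $D_q:=V_{q+1}-V_q$. An active piece $a$ satisfies $D_q\le V_{q+1}^a-V_q^a$. Writing $F_a:=\eps_a$ for control pieces and $F_a:=E_a(x)$ for drift pieces, we get
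\begin{equation}\label{eq:D}
D_q(x)\le-F_a\ \text{ if }i(a)\ne q,\qquad D_q(x)\le mF_a\ \text{ if }i(a)=q .
\end{equation}

\step{III} \emph{A control value at each point.}
Fix $x$ and $q$. We find $v\in\R$ such that, at $x$,
\begin{equation}\label{eq:point}
L_fV_q^a+v\,L_{g_q}V_q^a+\nu D_q<-w+c\,(1-\nu/\lambda)^+
\end{equation}
for all active $a$ and all $\nu\in[0,\Lambda(x)]$.

\emph{Case A: $q\ne0$ and every active piece has $i(a)=q$.} The point $x$ lies in only one of $M_q^+$ and $M_q^-$. By \ref{W2}, the numbers $L_{g_q}V_q^a=L_{g_q}\psi_a$ are nonzero and all have the same sign. Any $v$ of the opposite sign and of large enough modulus satisfies \eqref{eq:point}.

\emph{Case B: all other situations.} We take $v=0$ and examine each active piece in turn.

\emph{(B1) A control piece $a$ with $i(a)\ne q$.} Here $D_q\le-\eps_a$ by \eqref{eq:D}, and \eqref{eq:refund} with $a'=a$ gives \eqref{eq:point}.

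\emph{(B2) A drift piece $b$.} For every $a\in J_b$ we have $\psi_b\le V_q\le\psi_a+m\eps_a$, so \eqref{eq:E} applies. Also $D_q\le mE_b$ by \eqref{eq:D}. The left side of \eqref{eq:point} is therefore at most $L_f\psi_b+\gamma_b/2\le-\gamma_b/2<-w$.

\emph{(B3) A control piece $a$ with $i(a)=q$.} Then $q\ne0$ and, since we are not in Case A, some active piece $b$ has $i(b)\ne q$. If $b$ is a control piece, then $D_q\le-\eps_b$, and \eqref{eq:refund} with $a'=b$ applies.

Suppose that $b$ is a drift piece. Then $a\in J_b$ and $D_q\le-E_b\le0$. If $L_f\psi_a<-\gamma_b/4$, then \eqref{eq:point} follows from $w\le\gamma_b/4$. Otherwise $\pi_{ab}=0$ at $x$, and the equality $V_q^a=V_q^b$ gives
\[
r_{ab}=\psi_a-\psi_b\le(m+1)E_b .
\]
If we had $E_b<\eps_b$, this would imply $e_{ab}>\eps_b>E_b$, which is impossible. Hence $D_q\le-\eps_b$, and \eqref{eq:refund} with $a'=b$ applies again.

\step{IV} \emph{The feedback.}
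For $x'$ near $x$, every piece active at $(x',q)$ is active at $(x,q)$. The inequalities \eqref{eq:point} are strict and finite in number, both sides are continuous in $(x,\nu)$, and $\Lambda$ is continuous. The value $v$ found at $x$ therefore satisfies them on a neighborhood of $x$. Since the left side of \eqref{eq:point} is affine in $v$, a smooth partition of unity combines these local constants into a function $u_q$ that satisfies \eqref{eq:point} everywhere on $\Ms$. This proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}\label{ssec:pf1}

Assume (a). Take $\lambda$ from Proposition \ref{prop:lyap} and, given $\Lambda\ge\lambda$, the corresponding feedback. For an admissible clock, \eqref{eq:key} shows that Lemma \ref{lem:mart} applies with $\theta=\zeta$ and $\eta=0$.

By part (ii) of the lemma, $W(x(t))$ reaches a level $\beta$ with probability at most $2W(x(0))/\beta$. By \ref{W1}, the sets $\{W<\beta\}$ form a neighborhood basis at $o$. This proves \ref{S1}.

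By part (iii), $V_{\sigma(t)}(x(t))$ has a finite limit as $t\uparrow\zeta$. On the event that this limit is positive, the bounds $W\le V_q\le2W$ confine $x$ to a compact subset of $\Ms$. Then $\zeta=\infty$ and $\int_0^\infty w(x(t))\,dt=\infty$. By part (i), this event has probability zero. This proves \ref{S2}.

Conversely, assume (b), take $\Lambda=\lambda$, and use the clock with intensity $\lambda(x(t))$. Sample paths of \eqref{eq:cl}, restricted to compact subintervals of $[0,\zeta)$, are trajectories of \eqref{eq:sys}. Hence \ref{S2} gives \ref{AC1}, and \ref{S2} together with \ref{S1} for $\delta=1/2$ gives \ref{AC2}. \qed

\subsection{Proof of Theorem \ref{thm:2}}\label{ssec:pf2}

A state-independent clock may be too slow near $o$, and it eventually becomes too fast at any fixed distance from $o$. The first defect is harmless because $c$ vanishes at $o$. We avoid the second by fixing a convergence timetable \emph{before} choosing $\Lambda$.

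\step{I} \emph{The lower frequency.}
Choose $R\ge1$ and $\beta\in(0,1)$ with $Q\subset\{W\le R\}$ and $\{W<\beta\}\subset U$. Put
\[
\eta:=\delta\beta/8,\qquad U':=\{W<\delta\beta/16\},\qquad z:=2R+1,\qquad \beta_k:=2^{2-k}z/\delta\quad(k\ge0).
\]
The sets $\{x\in\Ms: W(x)\le\beta_0,\ c(x)\ge\eta e^{-t}\}$ are compact and increase with $t$. Choose $\underline\ell$ positive, continuous and nondecreasing, with $\underline\ell(t)\ge\lambda$ on the set corresponding to $t$. Then
\begin{equation}\label{eq:source}
c(x)\bigl(1-\nu/\lambda(x)\bigr)^+\le\eta e^{-t}\qquad\text{whenever }W(x)\le\beta_0\text{ and }\nu\ge\underline\ell(t).
\end{equation}

\step{II} \emph{The timetable and the feedback.}
For $k\ge1$ put $\alpha_k:=2^{-k-4}\delta\beta_k$. Choose $s_k\ge0$ with $\eta e^{-s_k}\le\alpha_k$, and a positive lower bound $w_k$ for $w$ on $\{\alpha_k\le W\le\beta_0\}$. Set $t_0:=0$, and choose $t_k>\max\{s_k,\,t_{k-1}+1\}$ so that
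\[
\frac{z}{w_k\,(t_k-s_k)}\le2^{-k-2}\delta .
\]
Define $\bar\beta(t):=\beta_k$ for $t\in[t_k,t_{k+1})$.

Given $\overline\ell$, choose a positive continuous $\Lambda$ such that $\Lambda(x)\ge\max_{[0,t_{k+1}]}\overline\ell$ whenever $W(x)\le\beta_k$. This is possible because only finitely many of these conditions concern any given compact subset of $\Ms$. Take the feedback that Proposition \ref{prop:lyap} assigns to $\Lambda$.

\step{III} \emph{The timetable is kept.}
Let $W(x(0))\le R$. Let $\theta$ be the first $t<\zeta$ with $W(x(t))\ge\bar\beta(t)$, and put $\theta:=\zeta$ if there is none. For $t<\theta$ we have $W(x(t))<\beta_0$ and $\nu(t)\le\Lambda(x(t))$. By \eqref{eq:key} and \eqref{eq:source}, Lemma \ref{lem:mart} applies, and $Z(0)\le z$.

Let $A_k$ be the event that $\theta<\zeta$ and $\theta\in[t_k,t_{k+1})$. On $A_k$ we have $Z(\theta)\ge\beta_k$. By part (ii) of the lemma, $\mathsf P(A_0)\le z/\beta_0=\delta/4$. For $k\ge1$, one of two things happens on $A_k$.
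\begin{itemize}[label=$\circ$,leftmargin=*]
\item We have $W(x(t))>\alpha_k$ throughout $[s_k,t_k)$. Then $\int_0^\theta w\ge w_k(t_k-s_k)$. By part (i) and Markov's inequality, this has probability at most $2^{-k-2}\delta$.
\item The first time $S\ge s_k$ with $W(x(S))\le\alpha_k$ precedes $\theta$. Then $Z(S)\le3\alpha_k$, and $Z$ subsequently reaches $\beta_k$. By part (ii), this has probability at most $3\alpha_k/\beta_k\le2^{-k-2}\delta$.
\end{itemize}
Summing over $k$ gives $\mathsf P(\theta<\zeta)\le3\delta/4$.

Suppose that $\theta=\zeta$. If $\zeta=\infty$, then $W(x(t))<\bar\beta(t)\to0$. If $\zeta<\infty$, then $x$ leaves every compact subset of $\Ms$ while $W<\beta_0$, so $\liminf_{t\uparrow\zeta}W(x(t))=0$. By part (iii), $V_{\sigma(t)}(x(t))$ then tends to zero almost surely. In both cases $x$ converges to $o$.

Finally, let $x(0)\in U'$. Then $Z(0)\le\delta\beta/4$, so $W(x(t))$ reaches $\beta$ before $\theta$ with probability at most $\delta/4$. With probability at least $1-\delta$, therefore, $x$ stays in $U$ and converges to $o$. \qed

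\subsection{Proof of Theorem \ref{thm:3}}\label{ssec:pf3}

(a) The Chow--Rashevskii theorem, applied on $M$ and on connected neighborhoods of $o$, gives asymptotic controllability. Hence Proposition \ref{prop:pieces} applies, and since $f=0$ there are no drift pieces. We repeat the proof of Proposition \ref{prop:lyap}, counting the modes $1,\dots,m$ modulo $m$.

Put $\bar u:=\min\{W,1\}$. In addition to \eqref{eq:eps}, require that
\[
4m\Lambda\eps_a<\min_{\overline U_a}\bigl(\bar u\,|L_{X_a}\psi_a|\bigr),
\]
and choose a continuous $w>0$ with $w<\lambda\eps_a$ on $U_a$ for every $a$. The estimates \eqref{eq:sandwich} and \eqref{eq:D} remain valid.

Let $\nu\in[\lambda,\Lambda]$. In Case A take $|v|=\bar u(x)/2$, with the appropriate sign. For every active $a$,
\[
v\,L_{g_q}\psi_a+\nu D_q\le-\tfrac12\bar u\,|L_{X_a}\psi_a|+m\Lambda\eps_a<-m\Lambda\eps_a<-w .
\]
In Case B take $v=0$. Some active piece $a'$ has $i(a')\ne q$, so $\nu D_q\le-\lambda\eps_{a'}<-w$.

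The constraint $|v|<\bar u$ is open and convex. Step-IV therefore gives a feedback with $|u_q|<\bar u$ and $\gen_\nu V\le-w$ for all $\nu\in[\lambda,\Lambda]$. The argument of \S\ref{ssec:pf1} now yields \ref{S1} and \ref{S2}.

\smallskip
(b) We adapt the degree argument behind Brockett's condition. Work in a chart with $o=0$, and suppose that $0$ is locally uniformly asymptotically stable. Let $\Phi$ be the period map. It is continuous near $0$. This is standard at points whose solution avoids $0$ during the period, and at the other points it follows from uniform stability.

For a small closed ball $B$ around $0$ and every large prime $p$, the map $\Phi^p$ sends $B$ into its interior and fixes only $0$. Hence $\ind(\Phi^p,0)=1$. By Theorem \ref{thm:modp}, $\ind(\Phi,0)\equiv1$ modulo every large prime, so $\ind(\Phi,0)=1$.

During the $i$th slot the state moves along an orbit of $g_i$. Thus
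\[
\Phi(x)=e^{t_mg_m}\circ\dots\circ e^{t_1g_1}(x)
\]
for some $t=t(x)\in\R^m$. By stability, and because $g_i(0)\ne0$, we may take $t(x)\to0$ as $x\to0$. Also $t(x)\ne0$ for small $x\ne0$, since such points are not fixed. Consequently
\[
\frac{1}{|t|}\Bigl|\Phi(x)-x-\sum_{i=1}^mt_i\,g_i(0)\Bigr|\longrightarrow0\qquad\text{as }x\to0 .
\]
The vectors $g_i(0)$ are independent and $m<d$. For small $x\ne0$, therefore, $x-\Phi(x)$ is never a positive multiple of a fixed unit vector orthogonal to all of them. A map from the sphere to itself that omits a point has degree zero, so $\ind(\Phi,0)=0$. This is a contradiction. \qed

\begin{thebibliography}{NTWY11}

\bibitem[AB99]{AB99} F.~Ancona and A.~Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM Control Optim. Calc. Var.}, 4:445--471, 1999.

\bibitem[AB07]{AB07} F.~Ancona and A.~Bressan. Nearly time optimal stabilizing patchy feedbacks. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 24:279--310, 2007.

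\bibitem[BB00]{BB00} S.~P. Bhat and D.~S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems Control Lett.}, 39:63--70, 2000.

\bibitem[BI91]{BI91} C.~I. Byrnes and A.~Isidori. On the attitude stabilization of rigid spacecraft. \emph{Automatica}, 27:87--95, 1991.

\bibitem[BM10]{BM10} A.~Bacciotti and L.~Mazzi. Stabilisability of nonlinear systems by means of time-dependent switching rules. \emph{Internat. J. Control}, 83:810--815, 2010.

\bibitem[Br\'e81]{Bre81} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem[Bro83]{Bro83} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem[CL11]{CL11} D.~Chatterjee and D.~Liberzon. Stabilizing randomly switched systems. \emph{SIAM J. Control Optim.}, 49:2008--2031, 2011.

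\bibitem[CLSS97]{CLSS97} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42:1394--1407, 1997.

\bibitem[Cor90]{Cor90} J.-M. Coron. A necessary condition for feedback stabilization. \emph{Systems Control Lett.}, 14:227--232, 1990.

\bibitem[Cor92]{Cor92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5:295--312, 1992.

\bibitem[Cor95]{Cor95} J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM J. Control Optim.}, 33:804--833, 1995.

\bibitem[CPRT17]{CPRT17} M.~Caponigro, B.~Piccoli, F.~Rossi, and E.~Tr\'elat. Sparse Jurdjevic--Quinn stabilization of dissipative systems. \emph{Automatica}, 86:110--120, 2017.

\bibitem[Dav84]{Dav84} M.~H.~A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. Ser. B}, 46:353--388, 1984.

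\bibitem[HNYT16]{HNYT16} K.~Hoshino, Y.~Nishimura, Y.~Yamashita, and D.~Tsubakino. Global asymptotic stabilization of nonlinear deterministic systems using Wiener processes. \emph{IEEE Trans. Automat. Control}, 61:2318--2323, 2016.

\bibitem[JK85]{JK85} V.~Jurdjevic and I.~Kupka. Polynomial control systems. \emph{Math. Ann.}, 272:361--368, 1985.

\bibitem[Kre74]{Kre74} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12:43--52, 1974.

\bibitem[Kus67]{Kus67} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[MSC19]{MSC19} C.~Maheshwari, S.~Srikant, and D.~Chatterjee. Stabilization under round robin scheduling of control inputs in nonlinear systems. arXiv:1905.09507, 2019.

\bibitem[MST11]{MST11} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel. Synergistic Lyapunov functions and backstepping hybrid feedbacks. In \emph{Proceedings of the American Control Conference}, 2011.

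\bibitem[NTWY11]{NTWY11} Y.~Nishimura, K.~Tanaka, Y.~Wakasa, and Y.~Yamashita. Stochastic asymptotic stabilizers for deterministic input-affine systems based on stochastic control Lyapunov functions. arXiv:1112.5808, 2011.

\bibitem[Pri05]{Pri05} C.~Prieur. Asymptotic controllability and robust asymptotic stabilizability. \emph{SIAM J. Control Optim.}, 43:1888--1912, 2005.

\bibitem[Rif00]{Rif00} L.~Rifford. Existence of Lipschitz and semiconcave control-Lyapunov functions. \emph{SIAM J. Control Optim.}, 39:1043--1064, 2000.

\bibitem[Ste72]{Ste72} H.~Steinlein. Ein Satz \"uber den Leray--Schauderschen Abbildungsgrad. \emph{Math. Z.}, 126:176--208, 1972.

\bibitem[ZK71]{ZK71} P.~P. Zabre\u{\i}ko and M.~A. Krasnosel'ski\u{\i}. Iterations of operators and fixed points. \emph{Dokl. Akad. Nauk SSSR}, 196:1006--1009, 1971.

\end{thebibliography}

\end{document}
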